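# Parallel Variable Distribution with Gradient Directions and Inseparable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel variable distribution (PVD) algorithm of Ferris and Mangasarian is known to converge on block separable convex sets, and on general convex sets when its secondary directions are projected gradients. We study which inseparable constraints it can handle with the ordinary steepest descent direction and exactly solved subproblems. Consider a closed convex set with more than one point, in dimension at least three. Accumulation points are guaranteed to be stationary on every rotated copy of the set if and only if it has at most one supporting hyperplane at each point. Linear equality constraints are classified completely, in fixed coordinates, by the Gram matrices of their blocks. For strongly convex objectives with Lipschitz gradient there are three cases: linear convergence, an objective error of worst-case order exactly $1/i$ under best-point synchronization, and stalling at a nonsolution. In the last case, if every block of the constraint matrix has full row rank, almost every strongly convex quadratic has a stalling point, whatever the number of processors.

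## 1 Introduction

Our subject is the problem

$$\min_{x\in X} f(x), \tag{1.1}$$

with $f\in C^1(\mathbb R^n)$ and a nonempty closed convex $X\subseteq\mathbb R^n$. The variables are divided into $p\ge2$ blocks, with coordinate subspaces $V_1,\dots,V_p$. We identify a block $x_l$ with its extension by zeros. For $d\in\mathbb R^n$ put

$$C(d):=\operatorname{span}\{d_1,\dots,d_p\},\qquad W_l(d):=V_l+C(d).$$

The PVD algorithm of Ferris and Mangasarian [3] starts from $x^0\in X$. Given $x^i$ and a direction $d^i$, it performs two steps.

**Parallelization:** For $l=1,\dots,p$ compute

$$x^{i_l}\in\arg\min\{f(y)\mid y\in X\cap(x^i+W_l(d^i))\}. \tag{1.2}$$

**Synchronization:** Choose $x^{i+1}\in X$ with

$$f(x^{i+1})\le\min_l f(x^{i_l}). \tag{1.3}$$

We assume that the minima in (1.2) are attained. The *best-point* synchronization takes the best $x^{i_l}$. The *affine hull* synchronization minimizes $f$ over the feasible part of the affine hull of $x^i,x^{i_1},\dots,x^{i_p}$. The space $C(d^i)$ carries the "forget-me-not" terms of [3]. Unless stated otherwise we use the steepest descent direction suggested there, $d^i=-\nabla f(x^i)$, whose length is immaterial.

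Stationarity of accumulation points is proved in [3, Theorem 3.6] for block separable $X$, and a linear rate in [3, Theorem 2.2] for $X=\mathbb R^n$. For inseparable constraints, [3, Section 4] gives an example in which blockwise minimization stalls on a half-plane, and recommends a penalty reformulation.

Solodov [6] later obtained convergence and a rate for general convex constraints by using projected gradient directions. Sagastizábal and Solodov [5] allowed the projections to be approximate. Both approaches require an auxiliary problem over all of $X$ at each iteration. Coordinate methods for linear constraints [4, 7] instead vary the set of variables that move together.

We ask what the algorithm achieves with fixed blocks and with neither a projection nor a penalty. The obstruction turns out to be different from inseparability. A single smooth convex constraint does no harm, however it couples the blocks, while two linear equations already can.

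Section 2 proves convergence on products of smooth sets and sharing sets, defined below, and a linear rate for one smooth inequality. Section 3 shows that smoothness is necessary if the coordinates may be rotated. Section 4 classifies all affine sets in the given coordinates. Section 5 shows that failure is typical in several senses, and Section 6 lists what remains open.

Vectors, including gradients, are columns, and $\|\cdot\|$ is the Euclidean norm. The orthogonal projector onto a subspace $S$ is $P_S$, and the normal cone to $X$ at $x$ is $N_X(x)$. A point $x\in X$ is *stationary* if $-\nabla f(x)\in N_X(x)$. As in [3], $f\in LC^1_K(\mathbb R^n)$ means that $\nabla f$ has Lipschitz constant $K$. For strongly convex $f$, the solution and optimal value of (1.1) are $x^*$ and $f^*$. A *projection problem* is (1.1) with $f(y)=\frac12\|y-z\|^2$ for some $z$.

**Definition 1.1** ***Admissible sets and traps:*** *The set $X$ is **admissible** if, for every $f\in C^1(\mathbb R^n)$, every accumulation point of every steepest descent PVD sequence is stationary. For strictly convex $f$, a nonoptimal $x\in X$ is a **trap** for the direction $d$ if it minimizes $f$ on $X\cap(x+W_l(d))$ for every $l$. When no direction is named, $d=-\nabla f(x)$.*

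At a trap every processor returns $x$, and so do both of the synchronizations above. An admissible set therefore has no traps.

**Definition 1.2** ***Smooth sets and sharing sets:*** *A nonempty closed convex set is **smooth** if all its normal cones have dimension at most one. A **sharing set** for a group $G$ of blocks has the form*

$$\Big\{(x_s)_{s\in G}\ \Big|\ \sum_{s\in G}A_sx_s\in Y\Big\},\qquad A_sA_s^T=c_sI,\quad c_s>0,$$

*where $Y$ is any nonempty closed convex set.*

A smooth set either has interior points or is a hyperplane. The resource constraint $\sum_s x_s\le b$ defines a sharing set; the name follows [2]. Every nonempty closed convex set in a single block is also a sharing set.

## 2 PVD with Smooth or Sharing Constraints

Some results of this section allow any directions for which, with a fixed $\omega\in(0,1]$,

$$d^i\ne0\quad\text{and}\quad|\nabla f(x^i)^Td^i|\ge\omega\|\nabla f(x^i)\|\,\|d^i\|\qquad\text{whenever }\nabla f(x^i)\neq0. \tag{2.1}$$

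This covers quasi-Newton directions from positive definite matrices with bounded condition numbers. Put $\Gamma:=9/\omega^2$ in general, and $\Gamma:=1$ for steepest descent.

Our first lemma says that one processor can reproduce a fixed fraction of the effect of any step on both the objective and one constraint.

**Lemma 2.1** ***Splitting Lemma:*** *Let $v,d\ne0$ satisfy $|v^Td|\ge\omega\|v\|\|d\|$. For any $a,h\in\mathbb R^n$ there are $l$, $h'\in V_l+\mathbb Rd$ and $\theta\in[1/(p\Gamma),1]$ such that*

$$v^Th'=\theta\,v^Th,\qquad a^Th'=\theta\,a^Th,\qquad\|h'\|^2\le\theta\|h\|^2. \tag{2.2}$$

*Here $\Gamma=9/\omega^2$, and we may take $\Gamma=1$ if $d$ is parallel to $v$.*

**Proof** Put $\pi:=d/(v^Td)$ and $\tilde a:=a-(a^T\pi)v$. Then $v^T\pi=1$, $\tilde a^T\pi=0$ and $\|v\|\|\pi\|\le1/\omega$.

If $\tilde a=0$, put $\tau:=1$ and $y:=0$. Otherwise choose $l$ with $\tau:=\|\tilde a_l\|^2/\|\tilde a\|^2\ge1/p$, and put

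$$y:=\frac{\tilde a^Th}{\|\tilde a\|^2}\,\tilde a_l,\qquad\text{so that}\qquad\|y\|^2=\tau\frac{(\tilde a^Th)^2}{\|\tilde a\|^2}.$$

In both cases $\tilde a^Ty=\tau\tilde a^Th$ and $\|y\|\le\sqrt\tau\|h\|$. Define

$$\hat h:=\big(y-(v^Ty)\pi\big)+\tau(v^Th)\pi.$$

Then $v^T\hat h=\tau v^Th$ and $\tilde a^T\hat h=\tau\tilde a^Th$, and hence $a^T\hat h=\tau a^Th$. Moreover,

$$\|\hat h\|\le(1+1/\omega)\|y\|+\tau\|h\|/\omega\le3\sqrt\tau\,\|h\|/\omega.$$

If $d$ is parallel to $v$, the two terms defining $\hat h$ are orthogonal and $\tilde a\perp v$. Bessel's inequality then gives

$$\|\hat h\|^2\le\|y\|^2+\tau^2(v^Th)^2/\|v\|^2\le\tau\|h\|^2.$$

In either case take $h':=\hat h/\Gamma$ and $\theta:=\tau/\Gamma$. □

**Theorem 2.2** ***Convergence with inseparable constraints:*** *Partition the blocks into groups, and let $X=\prod_GX_G$, where each $X_G$ is smooth or is a sharing set. Then $X$ is admissible. If $X$ itself is smooth, accumulation points are stationary for any directions satisfying (2.1).*

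**Proof** Let a subsequence, written $\{x^j\}$, converge to a nonstationary point $\bar x$. The objective values do not increase, so $f(x^i)\ge f(\bar x)$ for all $i$.

We shall find, along a further subsequence, points $y^j$ that are feasible for one of the subproblems at $x^j$ and converge to some $y$ with $f(y)<f(\bar x)$. By (1.2) and (1.3) this is a contradiction.

Stationarity fails in some group $G$. We move only the variables of $G$ and omit the others from the notation. Thus $v:=-\nabla f(\bar x)\notin N_X(\bar x)$, and $v^j:=-\nabla f(x^j)\to v\ne0$.

*Smooth sets.* Choose $a$ and $h$ as follows.

- If $\bar x$ is an interior point, take $a=0$ and $h=v$.
- If $X$ has interior points and $\bar x$ is on its boundary, take the outer unit normal $a$ and $h=v/\|v\|-a$. Then $a^Th<0$.
- If $X$ is a hyperplane with normal $a$, take $h=P_{a^\perp}v$.

In each case $v^Th>0$. Apply Lemma 2.1 to $v^j,d^j,a,h$, obtaining $h^j$ and $\theta_j$. Along a subsequence $h^j\to\bar h$ and $\theta_j\to\theta>0$. Hence $v^T\bar h>0$ and $a^T\bar h=\theta a^Th$. In particular $f(\bar x+t\bar h)<f(\bar x)$ for small $t>0$.

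In the first two cases $\bar x+t\bar h$ is an interior point for small $t>0$. Indeed, otherwise the ray could be separated from the interior, which would give a nonzero normal at $\bar x$ having nonnegative inner product with $\bar h$. In the third case $a^Th^j=0$. So for a fixed small $t$, the points $y^j:=x^j+th^j$ are eventually feasible and have the required limit.

*Sharing sets.* Write $Ax=\sum_sA_sx_s$. We claim that for some $l$ there is $h\in W_l(v)$ with $\bar x+h\in X$ and $v^Th>0$.

Suppose not. Then $v$ is orthogonal to $W_l(v)\cap\ker A$, so there is $u^l$ with

$$v-A^Tu^l\perp W_l(v). \tag{2.3}$$

Since $A$ maps $W_l(v)$ onto the whole space containing $Y$, our supposition also gives $u^l\in N_Y(A\bar x)$. Block $l$ of (2.3) says that $v_l=A_l^Tu^l$. Testing (2.3) against $v_s=A_s^Tu^s$ gives

$$(u^s-u^l)^Tu^s=0\qquad\text{for all }l,s.$$

Adding the same equation with $l$ and $s$ exchanged yields $\|u^s-u^l\|^2=0$. Thus $v=A^Tu$ with $u\in N_Y(A\bar x)$, contrary to $v\notin N_X(\bar x)$. This proves the claim.

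Shorten $h$ so that $y:=\bar x+h$ has $f(y)<f(\bar x)$. Write $h=z+\sum_s\lambda_sv_s$ with $z\in V_l$, and put

$$\hat y^j:=x^j+z+\sum_s\lambda_sv^j_s,\qquad y^j:=\hat y^j+c_l^{-1}A_l^TA(y-\hat y^j),$$

where the last term is placed in block $l$. Then $y^j\in x^j+W_l(v^j)$, $Ay^j=Ay\in Y$ and $y^j\to y$. □

For steepest descent directions this contains the block separable case. It also covers the half-plane example of [3, Section 4], in which the forget-me-not terms were not used. The Splitting Lemma gives a rate as well.

**Theorem 2.3** ***Linear convergence with one inequality:*** *Let $X=\{x\mid g(x)\le0\}$, where $g\in LC^1_L(\mathbb R^n)$ is convex, $L>0$, and $g(\hat x)=-\gamma<0$ for some $\hat x$. Let $f\in LC^1_K(\mathbb R^n)$ be strongly convex with constant $k$, and let (2.1) hold. Choose $D>0$ with $D\ge\max\{f(x^0),f(\hat x)\}-f^*$. Then*

$$f(x^{i+1})-f^*\le\Big(1-\frac{t}{2p\Gamma}\Big)\big(f(x^i)-f^*\big),\qquad t:=\min\Big\{\frac kK,\frac{k\gamma}{6LD}\Big\}.$$

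**Proof** Let $x=x^i$ and $E:=f(x)-f^*$. We may assume $E>0$. Put $v:=-\nabla f(x)\neq0$, $a:=\nabla g(x)$, $\eta:=E/(2D)$ and $z:=(1-\eta)x^*+\eta\hat x$. By convexity, $g(z)\le-\eta\gamma$ and $f(z)-f^*\le E/2$.

On $X$ we have $\|y-x^*\|^2\le2(f(y)-f^*)/k$. Therefore $\|z-x\|^2\le(1+\sqrt2)^2E/k\le6E/k$. For $h:=t(z-x)$ it follows that

$$g(x)+a^Th+\frac L2\|h\|^2\le-\frac{t\gamma E}{2D}+\frac{3Lt^2E}{k}\le0.$$

In other words, $x+h$ lies in the inner ball used by the moving balls method [1]. Strong convexity gives

$$v^Th-\frac K2\|h\|^2\ge t\big(f(x)-f(z)\big)+\frac t2(k-tK)\|z-x\|^2\ge\frac{tE}2.$$

Take $h'$ and $\theta$ from Lemma 2.1. By (2.2) and the quadratic upper bounds for $g$ and $f$,

$$g(x+h')\le(1-\theta)g(x)\le0,\qquad f(x)-f(x+h')\ge\theta tE/2.$$

Thus some processor decreases $f$ by at least $tE/(2p\Gamma)$. □

The next section shows that a second normal direction can defeat the algorithm.

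## 3 PVD with Nonsmooth Constraints

The traps of this section all come from one observation.

**Lemma 3.1** *Let $f$ be strictly convex, $x\in X$ and $v:=-\nabla f(x)\notin N_X(x)$. Let $a\in V_s$ and $b\in V_t$, with $s\ne t$, be orthogonal to $d$. If $v+a$ and $v+b$ belong to $N_X(x)$, then $x$ is a trap for $d$.*

**Proof** If $l\ne s$, then $a\perp W_l(d)$. Every feasible step $h\in W_l(d)$ therefore satisfies $v^Th=(v+a)^Th\le0$. For $l=s$ use $b$ in place of $a$. □

**Theorem 3.2** ***Characterization of smooth sets:*** *Let $n\ge3$, fix any division into $p\ge2$ blocks, and let $X$ have more than one point. The following are equivalent.*

*(i) $X$ is smooth.*

*(ii) $QX$ is admissible for every orthogonal matrix $Q$.*

*(iii) No projection problem on any such $QX$ has a trap.*

**Proof** Theorem 2.2 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails, so that some $N:=N_X(x)$ has dimension at least two. Since $X$ is not a point, $N\ne\mathbb R^n$. For orthonormal vectors $\nu,e,z$, a number $\kappa\in\{0,1\}$ and $\varepsilon>0$, define

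$$v:=\nu+\varepsilon z,\qquad a^\pm:=(1+\kappa)\varepsilon\big(\varepsilon\nu-z\pm\sqrt{1+\varepsilon^2}\,e\big).$$

The vectors $v,a^+,a^-$ are nonzero and mutually orthogonal. We choose the data so that, for small $\varepsilon$,

$$v\notin N,\qquad v+a^\pm\in N. \tag{3.1}$$

If $\dim N<n$, take $\nu$ in the relative interior of $N$, $e\in\operatorname{span}N$, $z\perp N$ and $\kappa=0$. Then $v\notin\operatorname{span}N$, whereas the vectors $v+a^\pm$ lie in that span and tend to $\nu$. This gives (3.1).

If $\dim N=n$, take an interior point of $N$ close to a nonzero boundary point. The largest ball in $N$ with that center touches the boundary of $N$ at a nonzero point $\nu$. Rescale so that $\|\nu\|=1$. The outer unit normal $z$ of the ball at $\nu$ supports the cone $N$, so $z^T\nu=0$ and $z^Ty\le0$ on $N$. Take any unit $e\perp\nu,z$, and $\kappa=1$. Then $z^Tv>0$, while

$$v+a^\pm=\nu+\varepsilon(-z\pm2e)+O(\varepsilon^2)$$

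lies in the ball for small $\varepsilon$. Again (3.1) holds.

Now choose $Q$ taking $v,a^+,a^-$ to three coordinate axes, with the last two axes in different blocks. By Lemma 3.1, $Qx$ is a trap for the projection of $Q(x+v)$ onto $QX$. □

A better descent direction does not remove the difficulty, as long as it is determined by $f$ and $x$ alone.

**Corollary 3.3** *Suppose that two blocks have at least two variables each. Let $f$ be strictly convex, and let $x$ and $d$ satisfy $\nabla f(x)^Td\ne0$. Then $x$ is a trap for $d$ on some affine set of codimension two.*

**Proof** Choose nonzero vectors $a,b\perp d$, one in each of the two blocks. The vectors $v=-\nabla f(x)$, $a$ and $b$ are linearly independent, so $v\notin\operatorname{span}\{v+a,v+b\}$. Apply Lemma 3.1 to the affine set through $x$ with this normal space. □

In particular coordinates, however, many constraints may be harmless. For linear equations we can say exactly when.

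## 4 PVD with Linear Equality Constraints

Let

$$X=\{x\mid Ax=b\},\qquad A=[A_1\ \cdots\ A_p]\in\mathbb R^{m\times n},\qquad T:=\ker A.$$

Without loss of generality the rows of $A$ are orthonormal. The Gram matrices $M_s:=A_sA_s^T$ then sum to $I$.

**Definition 4.1** ***Balanced constraints:*** *The set $X$ is **balanced** if, for all $s$ and $t$, either $M_sM_t=0$ or $M_s$ is a positive multiple of $M_t$.*

For balanced $X$, group together the blocks whose Gram matrices are nonzero and proportional. Let each block with $M_s=0$ form its own group. The matrices $\sum_{s\in G}M_s$ have orthogonal ranges and sum to $I$, so they are orthogonal projectors. Call their ranks $m_G$.

After an orthogonal change of the rows, $X$ is therefore a product of sharing sets. Each constrained group has $m_G$ equations of its own, and its constants satisfy $\sum_{s\in G}c_s=1$. The *coupling rank* is the largest $m_G$ among groups with at least two blocks, and is zero if there are none.

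The following family of gradients leaves every processor without a feasible descent direction. For $w\in\mathbb R^m$ put

$$R(w):=\big(I-P_{C(A^Tw)}\big)A^T.$$

**Lemma 4.2** *Let $v$ be in the range of $R(w)$. Then $w^TA_sv_s=0$ for all $s$. If $f$ is strictly convex, $x\in X$ and $-\nabla f(x)=v$, then $x$ is either the solution or a trap.*

**Proof** Put $z:=A^Tw$. By definition $v=A^Tu-\sum_st_sz_s$ for some $u$ and scalars $t_s$, and $v_s\perp z_s$ for all $s$. This is the first assertion. For each $l$, the vector

$$v-A^T(u-t_lw)=\sum_s(t_l-t_s)z_s$$

vanishes in block $l$ and is orthogonal to every $v_s$. It is therefore orthogonal to $W_l(v)$, and so $v\perp W_l(v)\cap T$. □

**Theorem 4.3** ***Classification of affine sets:*** *An affine set $X$ is admissible if and only if it is balanced. More precisely, exactly one of the following cases occurs. In the upper bounds, $f\in LC^1_K(\mathbb R^n)$ is strongly convex with constant $k$, and $E_i:=f(x^i)-f^*$.*

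*(i) $X$ is balanced with coupling rank at most one. Then*

$$E_{i+1}\le\Big(1-\frac{k}{pK}\Big)E_i.$$

*(ii) $X$ is balanced with coupling rank at least two. Then*

$$E_i\le\frac{13\,p^2KB^2}{k^2\,i}\quad(i\ge1),\qquad B:=\max\{\|\nabla f(x)\|\mid x\in X,\ f(x)\le f(x^0)\}.$$

*Moreover, there are a projection problem on $X$, a starting point and $c_0>0$ for which best-point synchronization gives $E_i\ge c_0/i$ for all $i\ge1$.*

*(iii) $X$ is not balanced. Then every point of $X$ is a trap for some projection problem.*

**Proof** Balanced sets are admissible by Theorem 2.2. The converse follows from (iii), which we prove first.

*Part (iii).* Suppose that some $x\in X$ is a trap for no projection problem. Apply Lemma 4.2 to $f(y)=\frac12\|y-x-v\|^2$. It shows that the range of every $R(w)$ lies in $T^\perp$. Thus, for each $z=A^Tw$, the orthogonal projector $P_{C(z)}$ leaves $T^\perp$ invariant.

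It follows that $P_{C(z)}$ commutes with $P_{T^\perp}=A^TA$, and so $A^TAz_s\in C(z)$. Since $Az_s=M_sw$, block $t$ of this inclusion reads

$$A_t^TM_sw\in\mathbb R\,A_t^Tw\qquad\text{for all }w.$$

By Lemma A.1 there are scalars $\lambda_{ts}$ with $A_t^TM_s=\lambda_{ts}A_t^T$. Hence $M_tM_s=\lambda_{ts}M_t$. This matrix is symmetric, so it also equals $M_sM_t=\lambda_{st}M_s$. Either it vanishes or $M_s$ and $M_t$ are proportional. Thus $X$ is balanced.

*The upper bounds.* At $x^i$ put

$$v:=-\nabla f(x^i),\qquad r:=\|P_Tv\|,\qquad\epsilon:=\max_l\|P_{W_l(v)\cap T}\,v\|.$$

A step of $1/K$ times the longest of these projections, together with strong convexity, gives

$$E_i-E_{i+1}\ge\frac{\epsilon^2}{2K},\qquad r^2\ge2kE_i. \tag{4.1}$$

The space $T$ is the product of spaces $T_G$, so $r^2=\sum_Gr_G^2$ with $r_G:=\|P_{T_G}v_G\|$. For a group with one block, $r_G\le\epsilon$.

For a group with one equation and $r_G>0$, apply Lemma 2.1 within the group. Take $a$ to be the normal of the equation and $h=P_{T_G}v_G$. We obtain $h'\in W_l(v)\cap T$ with $v^Th'=\theta r_G^2$ and $\|h'\|^2\le\theta r_G^2$, where $\theta\ge1/|G|$. Hence $r_G^2\le|G|\epsilon^2$. In case (i) we thus have $r^2\le p\epsilon^2$, and (4.1) gives the stated rate.

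Now take any constrained group, and restrict $A$ and the spaces $W_l$ to it. For $l\in G$ let $y^l$ be the projection of $v_G$ onto $W_l(v_G)\cap T_G$, so that $\|y^l\|\le\epsilon$. There is $u^l$ with

$$v_G-y^l-A^Tu^l\perp W_l(v_G).$$

Testing against $v_G\in W_l(v_G)$ gives $v_G^TA^Tu^l=\|v_G\|^2-\|y^l\|^2$. Consequently

$$r_G^2\le\|v_G-A^Tu^l\|^2\le\|u^l\|^2-\|v_G\|^2+2\epsilon^2.$$

Block $l$ of the orthogonality relation gives $c_l\|u^l\|^2\le(\|v_l\|+\epsilon)^2$. Average the last display with the weights $c_l$ and use $\epsilon\le\|v\|$:

$$r_G^2\le\sum_{l\in G}\big(2\|v_l\|\epsilon+\epsilon^2\big)+2\epsilon^2\le5|G|\,\|v\|\,\epsilon.$$

Hence $r^2\le5pB\epsilon$. By (4.1),

$$E_i-E_{i+1}\ge\beta E_i^2,\qquad\beta:=\frac{2k^2}{25p^2KB^2}.$$

While the errors are positive this gives $1/E_{i+1}\ge1/E_i+\beta$. The upper bound in (ii) follows.

*The lower bound in (ii).* Choose a group $G$ with $|G|\ge2$ and $m_G\ge2$. Fix $x^*\in X$ and a nonzero $v^*=A^Tu^*$ supported in $G$. Let $f(x)=\frac12\|x-x^*-v^*\|^2$, and start with the variables outside $G$ at their optimal values.

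The subproblems split over the groups, so those variables never move. Within $G$, a processor outside $G$ searches a subspace of the space searched by each processor in $G$. If its point is best, that point is therefore also returned by a processor in $G$. We may thus assume that $G$ contains all the blocks.

Write $e:=x-x^*\in T$, so that $f(x)-f^*=\frac12\|e\|^2$ and $-\nabla f(x)=v^*-e$. Let $P_l(e)$ be the projector onto $W_l(v^*-e)\cap T$. Processor $l$ takes the step $-P_l(e)e$. Let $S$ be the sum of the ranges of the $P_l(0)$.

The vectors $A_sv_s^*=c_su^*$ span a line. By Lemma A.2, $S$ has codimension $(|G|-1)(m_G-1)>0$ in $T$. The same lemma gives $\Lambda>0$ such that $\|P_l(e)-P_l(0)\|\le\Lambda\|e\|$ for small $e$.

Put $\sigma:=\|P_Se\|$. By equivalence of norms on $S$, there is $c\in(0,1]$ with $c\sigma\le\max_l\|P_l(0)e\|\le\sigma$. The best step has length $\delta=\max_l\|P_l(e)e\|$, so the next error $e_+$ satisfies

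$$\|e_+\|^2=\|e\|^2-\delta^2,\qquad c\sigma-\Lambda\|e\|^2\le\delta\le\sigma+\Lambda\|e\|^2. \tag{4.2}$$

The component of this step orthogonal to $S$ has length at most $\Lambda\|e\|\delta$. Hence $\|P_{S^\perp}e\|^2$ decreases by at most $2\Lambda\|e\|^2\delta$. Also, (4.2) gives $\delta^2\ge c^2\sigma^2/2-\Lambda^2\|e\|^4$. Therefore

$$\sigma_+^2\le\sigma^2-\delta^2+2\Lambda\|e\|^2\delta\le\sigma^2-\frac{\delta^2}2+2\Lambda^2\|e\|^4\le\Big(1-\frac{c^2}4\Big)\sigma^2+3\Lambda^2\|e\|^4.$$

Let $J:=\sqrt{24}\,\Lambda/c$. If $\sigma\le J\|e\|^2$, we conclude that

$$\sigma_+^2\le(1-c^2/8)J^2\|e\|^4,\qquad\|e_+\|^2\ge\|e\|^2\big(1-(J+\Lambda)^2\|e\|^2\big).$$

For small $e\ne0$ these inequalities imply

$$\sigma_+\le J\|e_+\|^2,\qquad\|e_+\|^{-2}\le\|e\|^{-2}+2(J+\Lambda)^2.$$

Start from a small nonzero $e\in T\cap S^\perp$. Since $\|e\|$ never increases, the last display holds at every iteration by induction. It gives $E_i\ge c_0/i$. □

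The objective in part (iii) was chosen to fit the constraints. We show next that such a choice is usually unnecessary.

## 5 Prevalence of Failure

We begin with an example having two blocks, $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$:

$$\min\|\xi\|^2\quad\text{such that}\quad\xi_1+\xi_3=13,\quad\xi_2+2\xi_4=13. \tag{5.1}$$

The solution is $(6.5,\,2.6,\,6.5,\,5.2)$, with value $118.3$. At $(5,5,8,4)$ both processors can move only along $(2,2,-2,-1)$, which is orthogonal to the gradient. This point is a trap, with value $130$.

With best-point synchronization, (5.1) is not solved from a relatively open set of starting points. Each processor multiplies the block it does not own by a scalar $\lambda$. It therefore multiplies

$$\chi:=\xi_2-\xi_1=\xi_3-2\xi_4$$

by $\lambda$. A feasible point with a zero block has value at least $211.25$, so convexity forces $\lambda>0$ whenever $\|\xi\|^2<211$. From any feasible start with $\chi>0$ and $\|\xi\|^2<211$, the iterates thus remain in $\chi>0$, where the objective is at least $130$.

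For the rest of this section every $A_s$ has rank $m$, and

$$f(x)=\tfrac12x^THx+q^Tx$$

with $H$ symmetric positive definite. The constraints are then balanced exactly when all the $M_s$ are proportional. Define the multiplier $u^*$ by $-\nabla f(x^*)=A^Tu^*$.

**Theorem 5.1** ***Zero–one law for traps:*** *Let every $A_s$ have rank $m$, and let $p\ge2$ be arbitrary. If the $M_s$ are all proportional, no strongly convex quadratic has a trap. Otherwise there is a trap for Lebesgue almost every $(H,q)$ with $H$ positive definite.*

**Proof** The first assertion follows from Theorem 4.3. For the second, suppose that $M_1$ and $M_2$ are not proportional. In particular $m\ge2$.

By Lemma A.1 there is $u^0$ for which $M_1u^0$ and $M_2u^0$ are independent. Choose an orthonormal basis $w^1,\dots,w^m$ of $\mathbb R^m$ whose first two vectors span the same plane, and put

$$w(\phi):=w^1\cos\phi+w^2\sin\phi,\qquad R_\phi:=R(w(\phi)).$$

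Every $A_s^T$ is injective. Hence $R_\phi$ is smooth in $\phi$ and has kernel $\mathbb Rw(\phi)$. Also $R_{\phi+\pi}=R_\phi$. We claim that almost every $(H,q)$ has the following two properties.

(a) $AH^{-1}$ is injective on the range of $R_\phi$ for every $\phi$.

(b) No $w(\phi)$ is orthogonal to both $M_1u^*$ and $M_2u^*$.

For (a), the pairs $(\phi,v)$ with $v$ a unit vector in the range of $R_\phi$ form a manifold of dimension $m-1$. For each pair, $AZv=0$ imposes $m$ independent linear conditions on a symmetric matrix $Z$. The resulting triples $(\phi,v,Z)$ form a manifold of dimension one less than that of the symmetric matrices. Its projection to $Z$ is a null set, and inversion preserves null sets of positive definite matrices.

For (b), put $y:=-b-AH^{-1}q$. Then $u^*=(AH^{-1}A^T)^{-1}y$ is a surjective affine function of $q$. The polynomial $u\mapsto\det[(w^j)^TM_su]_{j,s=1,2}$ is nonzero at $u^0$. It is therefore nonzero at $u^*$ for almost every $q$, which proves the claim.

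Assume (a) and (b). With $w'$ the derivative of $w(\phi)$, define

$$F(\phi):=\det\big[\,y,\ AH^{-1}R_\phi w'(\phi),\ AH^{-1}R_\phi w^3,\ \dots,\ AH^{-1}R_\phi w^m\,\big].$$

Since $F(\phi+\pi)=-F(\phi)$, the function $F$ vanishes at some $\phi$. The last $m-1$ columns are independent by (a). Hence $y=AH^{-1}v$ for some $v$ in the range of $R_\phi$.

The point $x:=-H^{-1}(v+q)$ satisfies $Ax=b$ and $-\nabla f(x)=v$. If it were the solution, then $v=A^Tu^*$. Lemma 4.2 would then give $w(\phi)^TM_su^*=0$ for all $s$, contrary to (b). By the same lemma, $x$ is a trap. □

Theorem 5.1 asserts only that a trap exists. With more equations than processors, failure is the usual outcome even for starting points arbitrarily close to the solution.

**Theorem 5.2** ***Failure near the solution:*** *Let $f$ be a strongly convex quadratic, let every $A_s$ have rank $m>p$, and let $M_1u^*,\dots,M_pu^*$ be linearly independent. Use best-point or affine hull synchronization. For small $\varepsilon$, the iterates converge from every point of the ball of radius $\varepsilon$ about $x^*$ in $X$. The starting points from which the limit can be $x^*$ lie in a subset of that ball of relative volume*

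$$O\big(\varepsilon^{(p-1)(m-p)}\big).$$

**Proof** In this proof, norms and projectors refer to the inner product $x^THy$. Equivalence of norms makes this harmless for the conclusion. For $x\in X$ put $e:=x-x^*$, so that $f(x)-f^*=\frac12\|e\|^2$. Put also

$$T_l(x):=W_l(\nabla f(x))\cap T,\qquad S(x):=\sum_lT_l(x),\qquad\sigma(x):=\|P_{S(x)}e\|.$$

By Lemma A.2 the projectors onto these spaces are Lipschitz near $x^*$, with constant $\Lambda$, say. By the same lemma, $S^*:=S(x^*)$ has codimension $(p-1)(m-p)$ in $T$.

The operator $\sum_lP_{T_l(x)}$ is positive definite on $S(x)$. By continuity there is $c\in(0,1)$ with $\max_l\|P_{T_l(x)}e\|\ge c\,\sigma(x)$ near $x^*$.

Under either synchronization, the step $\Delta=x_+-x$ lies in $S(x)$, and $\|e_+\|^2\le\|e\|^2-c^2\sigma(x)^2$. The errors $e$ and $e_+$ have the same component orthogonal to $S(x)$. Hence

$$\|P_{S(x)}e_+\|\le\sqrt{1-c^2}\,\sigma(x),\qquad\|\Delta\|\le2\sigma(x).$$

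Replacing $S(x)$ by $S(x_+)$ gives

$$\sigma(x_+)\le\big(\sqrt{1-c^2}+2\Lambda\|e\|\big)\sigma(x).$$

For small $\|e^0\|$ this factor is bounded by a constant less than one at all iterations. Thus $\sum_i\|\Delta^i\|=O(\|e^0\|)$, and the iterates converge to some $x^\infty$.

Since $\Delta^i\in S(x^i)$, we have $\|(I-P_{S^*})\Delta^i\|\le\Lambda\|e^0\|\|\Delta^i\|$. Summing gives

$$\|(I-P_{S^*})(x^\infty-x^0)\|=O(\|e^0\|^2).$$

If $x^\infty=x^*$, then $x^0$ is therefore within $O(\varepsilon^2)$ of $x^*+S^*$. Such points occupy a fraction $O(\varepsilon^{(p-1)(m-p)})$ of the ball. □

## 6 Conclusion

With steepest descent forget-me-not terms, the stationarity theorem for PVD extends from block separable sets to products of smooth sets and sharing sets. In dimension at least three, smoothness is exactly what is needed for a guarantee that holds in all orthonormal coordinates on a set with more than one point. For affine sets in fixed coordinates, the Gram matrices of the blocks decide between a linear rate, a sublinear rate and failure.

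Three questions remain. We have not classified general nonsmooth sets, such as polyhedra, in fixed coordinates. The lower bound of order $1/i$ is proved only for best-point synchronization. Finally, for blocks of full row rank and $2\le m\le p$, we have not determined whether traps can attract open sets of starting points under affine hull synchronization.

## A Appendix

Two facts from linear algebra were used above. The first is standard.

**Lemma A.1** *If matrices $U$ and $Z$ satisfy $Uw\in\mathbb R\,Zw$ for every $w$, then $U=\lambda Z$ for some scalar $\lambda$.*

**Proof** Since $U$ vanishes on $\ker Z$, it factors as $U=U'Z$ with $U'$ linear on the range of $Z$. Every nonzero vector of that range is an eigenvector of $U'$, so $U'$ is a multiple of the identity. □

**Lemma A.2** *Let every $A_s$ have rank $m$, and let every block of $v$ be nonzero. Put*

$$T_l(v):=W_l(v)\cap\ker A,\qquad S(v):=\sum_lT_l(v),\qquad\rho:=\dim\operatorname{span}\{A_1v_1,\dots,A_pv_p\}.$$

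*Then $S(v)$ has codimension $(p-1)(m-\rho)$ in $\ker A$. In any fixed inner product, the projectors onto the $T_l(v)$ are smooth near $v$. If $\rho=p$, so is the projector onto $S(v)$.*

**Proof** A vector $y$ is orthogonal to $T_l(v)$ exactly when $y-A^Tu^l\perp W_l(v)$ for some $u^l$. Block $l$ of this relation is $y_l=A_l^Tu^l$, which determines $u^l$. Thus $S(v)^\perp$ is isomorphic to the space of tuples $(u^1,\dots,u^p)$ with

$$(u^s-u^l)^TA_sv_s=0\qquad\text{for all }l,s.$$

These equations say that each $u^l-u^1$ is orthogonal to all the $A_sv_s$. Their solution space has dimension $m+(p-1)(m-\rho)$. Subtracting $m$, the codimension of $\ker A$, gives the first assertion.

Near $v$, the space $W_l(v)$ has a smoothly varying basis, and $A$ maps it onto $\mathbb R^m$. Hence $T_l(v)$ has constant dimension and varies smoothly. If $\rho=p$, then $\rho$ is locally constant, and so $S(v)$ also has constant dimension and varies smoothly. □
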